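\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A short proof and a correction of the feasibility theorem\\ for an input-constrained funnel controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short feasibility proof for Berger's improved input-constrained funnel controller, applied to sector-bounded functional differential equations. The plant is handled by Gronwall's inequality and the controller by one scalar differential inequality. Global existence and recovery of the funnel follow under the original hypotheses. The original theorem also claims that the gain and the unsaturated control are bounded for all time. We show that this is false in general, and that it holds for a solution if and only if the filtered tracking error is bounded. We also correct the bound on the intermediate errors.
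\end{abstract}

\section{Introduction}\label{Sec:Intr}

This note simplifies the proof of the main result of \citet[Thm.~3.1]{Berg25} and corrects one of its three assertions. Background on funnel control under input constraints can be found in \citet{Berg24}. The plant is
\begin{equation}\label{eq:Sys}
 y^{(r)}(t)=f\big(d(t),T(y,\dot y,\ldots,y^{(r-1)})(t),u(t)\big),\qquad
 y|_{[-h,0]}=y^0\in C^{r-1}([-h,0],\R^m),
\end{equation}
and the control $v$ reaches it through a saturation,
\begin{equation}\label{eq:IC}
 u(t)=\sat(v(t)).
\end{equation}
The controller forms error variables $e_1,\ldots,e_r$, a gain $k$ and a funnel boundary $\psi$ which widens during saturation. Berger's theorem states that maximal solutions exist and that
\begin{enumerate}
\item[(i)] they are global;
\item[(ii)] $e_1,\ldots,e_{r-1}$ obey explicit bounds, $\|e_r\|\le\eps\psi$ on $[0,\infty)$ for some $\eps<1$, and $k$ and $v$ are bounded;
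\item[(iii)] $\psi$ recovers exponentially while the saturation is inactive.
\end{enumerate}

\emph{Assertion (ii) is false as printed, so the theorem cannot be proved verbatim.} Section~\ref{Sec:Ex} gives counterexamples to each of its parts. We prove existence, (i) and (iii) unchanged. In place of (ii) we prove the following, for the whole original system class.
\begin{itemize}
\item The bounds on $e_1,\ldots,e_{r-1}$ hold once an index range is corrected and equality is allowed at $t=0$.
\item The claim on $\eps$, $k$ and $v$ holds on every bounded interval.
\item That claim holds on $[0,\infty)$ if and only if $e_r$ is bounded. It is thus proved for every solution for which it is true.
\end{itemize}
If the memory of the plant fades at least at the decay rate of the funnel, then a uniform $\eps$ and a bound on $k$ exist for unbounded solutions too.

The only earlier proof known to us is that of \citet{Berg25}. It compares first the $e_i$, then the derivatives of $y$, and then $f$ with the unknown function $\psi$, and carries the resulting constants through an invariance argument and a compactness argument. Global existence needs none of these comparisons. The input is bounded, so the plant cannot escape in finite time, whatever the controller does. The controller keeps $\|e_r\|/\psi$ away from $1$ as soon as $\dot e_r$ is bounded, whatever the plant is. These two independent facts give (i).

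Several ingredients are borrowed. The use of a level at which the surjection $N$ in the controller is large as a barrier is taken from \citet[Step~5]{Berg25}; see also \citet{BergIlch21}. Differentiating the normalized error is customary in prescribed performance control, and the cancellation behind Lemma~\ref{lem:key} appears, for another controller, in \citet[eqs.~(12)--(14)]{TrakBech26}. \citet{TrakBech24} assume input-to-state stability, under which the saturation alone bounds the state. Our use of Gronwall's inequality is the finite-time analogue of this.

\medskip
\textit{Nomenclature.} We write $\|\cdot\|$ for the Euclidean norm and $\R_{\ge0}=[0,\infty)$. The spaces $C^k$, $L^\infty$, $L^\infty_{\rm loc}$ and $W^{k,\infty}$ are the usual ones. Relations and bounds for functions that are only measurable are meant almost everywhere. Empty products equal~$1$.

\medskip
\textit{System class.} The hypotheses are those of \citet{Berg25}.

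\begin{Def}
Let $h\ge0$. We write $(d,f,T)\in\cN^{m,r}$ if $d\in L^\infty(\R_{\ge0},\R^p)$, $f\in C(\R^p\times\R^q\times\R^m,\R^m)$ and $T:C([-h,\infty),\R^{rm})\to L^\infty_{\rm loc}(\R_{\ge0},\R^q)$ satisfy the following.
\begin{enumerate}
\item[\textbf{(P1)}] For each $t\ge0$, $T(\zeta)|_{[0,t]}$ depends only on $\zeta|_{[-h,t]}$.
\item[\textbf{(P2)}] For each $t\ge0$ and $\xi\in C([-h,t],\R^{rm})$ there are $c_0,\delta,\tau>0$ such that
\[
 \esssup_{[t,t+\tau]}\|T(\zeta)-T(\tilde\zeta)\|\le c_0\sup_{[t,t+\tau]}\|\zeta-\tilde\zeta\|
\]
for all continuous extensions $\zeta,\tilde\zeta$ of $\xi$ whose distance from $\xi(t)$ is less than $\delta$ on $[t,t+\tau]$.
\item[\textbf{(P3)}] For each $\tau>0$, $T$ maps bounded subsets of $C([-h,\tau],\R^{rm})$ to bounded subsets of $L^\infty([0,\tau],\R^q)$.
\item[\textbf{(P4)}] For each $y^0$ there are continuous functions $M_1,\ldots,M_{r+1}\ge0$, bounded in $t$, such that
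\[
 \|f(w,T(\zeta)(t),u)\|\le M_1(t,w,u)+\sum_{i=1}^r M_{i+1}(t,w,u)\sup_{s\in[-h,t]}\|\zeta_i(s)\|
\]
for $t\ge0$, $(w,u)\in\R^p\times\R^m$ and continuous $\zeta=(\zeta_1,\ldots,\zeta_r)$ with $\zeta_i|_{[-h,0]}=(y^0)^{(i-1)}$.
\end{enumerate}
\end{Def}

As in \citet[Step~4]{Berg25}, boundedness in $t$ is understood uniformly for $(w,u)$ in compact sets. The saturation satisfies:
\begin{enumerate}
\item[\textbf{(P5)}] $\sat\in C(\R^m,\R^m)$, and there are $M,\theta>0$ with $\|\sat(v)\|\le M$ for all $v$ and $\sat(v)=v$ for $\|v\|\le\theta$.
\end{enumerate}

\textit{Control objective.} Given $y_{\rm ref}\in W^{r,\infty}(\R_{\ge0},\R^m)$, the error $e=y-y_{\rm ref}$ is to stay below a fixed multiple of $\psi$. While the input is not saturated, $\psi$ is to approach a prescribed level at a prescribed rate.

\section{Funnel control structure}\label{Sec:ConStruc}

The controller of \citet{Berg25} is
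\begin{equation}\label{eq:ICFC}
\boxed{\begin{aligned}
 e_1&=e,\qquad e_{i+1}=\dot e_i+k_ie_i\quad(i=1,\ldots,r-1),\\
 \dot\psi&=-\alpha\psi+\beta+\psi\,\frac{\kappa(v)}{\|e_r\|},\qquad\psi(0)=\psi^0,\qquad\kappa(v)=\|v-\sat(v)\|,\\
 k&=\big(1-\|e_r\|^2/\psi^2\big)^{-1},\qquad v=N(k)\,e_r,
\end{aligned}}
\end{equation}
where
\begin{equation}\label{eq:param}
 \alpha,\beta>0,\quad k_1,\ldots,k_{r-1}>\alpha,\quad\psi^0>\lambda:=\beta/\alpha,\quad N\in C(\R_{\ge0},\R)\text{ is surjective}.
\end{equation}
It is defined on the region $\|e_r\|<\psi$. The quotient $\kappa(v)/\|e_r\|$ is set to $0$ at $e_r=0$. By (P5) it vanishes near such points, so it is continuous on the whole region. Note that
\begin{equation}\label{eq:S}
 (e_1,\ldots,e_r)=S\,(e,\dot e,\ldots,e^{(r-1)})
\end{equation}
for a constant matrix $S$, which is triangular with unit diagonal and hence invertible.

The plant plays no role in this section. Let $b\in(0,\infty]$ and $e\in C^{r-1}([0,b),\R^m)$. Assume that $e_r$ and $\psi$ are locally absolutely continuous and satisfy \eqref{eq:ICFC} and $\|e_r\|<\psi$ on $[0,b)$. From $\dot\psi\ge-\alpha\psi+\beta$ we get
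\begin{equation}\label{eq:psi}
 \psi(t)>\lambda\qquad\text{and}\qquad\psi(s)\le e^{\alpha(t-s)}\psi(t)\qquad(0\le s\le t<b).
\end{equation}
Also, (P5) gives $\kappa(v)\le(1+M/\theta)\|v\|$, so that
\begin{equation}\label{eq:log}
 |\dot\psi|/\psi\le\alpha+(1+M/\theta)\,|N(k)|.
\end{equation}

\begin{Lem}\label{lem:key}
If $\|\dot e_r\|/\psi$ is bounded on $[0,b)$, then
\begin{equation}\label{eq:eps}
 \exists\,\eps\in(0,1)\ \ \forall\,t\in[0,b):\quad\|e_r(t)\|\le\eps\psi(t).
\end{equation}
Consequently $k$ and $\dot\psi/\psi$ are bounded on $[0,b)$.
\end{Lem}

\begin{proof}
Put $\rho=\|e_r\|/\psi$ and $g(s)=s\,|N(1/(1-s^2))|$, so that $\|v\|=g(\rho)\psi$. Multiplying the equation for $\psi$ by $\rho\in[0,1)$ removes its denominator:
\[
 \rho\dot\psi=-\alpha\rho\psi+\beta\rho+\kappa(v)\ge-\alpha\psi+g(\rho)\psi-M.
\]
The function $\rho$ is locally absolutely continuous and $\psi\dot\rho+\rho\dot\psi\le\|\dot e_r\|$. Hence
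\[
 \dot\rho\le L-g(\rho),\qquad L:=\esssup\|\dot e_r\|/\psi+\alpha+M/\lambda.
\]
Since $N$ is continuous and surjective, $g$ is continuous on $[0,1)$ and unbounded near $1$. So $g>L$ on some interval $[a,\eps]$ with $\rho(0)<a<\eps<1$. While $\rho$ lies in this interval we have $\dot\rho<0$, so $\rho$ cannot pass from $a$ to $\eps$. This proves \eqref{eq:eps}. Then $1\le k\le1/(1-\eps^2)$, and \eqref{eq:log} bounds $\dot\psi/\psi$.
\end{proof}

The second lemma is the standard estimate for a chain of stable filters \citep[cf.][Ch.~7]{SlotLi91}. It replaces \citet[Lem.~2.1]{Berg25} and is not used for global existence.

\begin{Lem}\label{lem:filter}
Let $\varphi$ be $\psi$ or a positive constant, and let $\|e_r\|<\varphi$ on $[0,b)$. Put $c_r=1$ and $c_i=\max\{\|e_i(0)\|/\varphi(0),\ c_{i+1}/(k_i-\alpha)\}$ for $i<r$. Then, for $i=1,\ldots,r$,
\begin{equation}\label{eq:est}
 \|e_i(t)\|\le c_i\varphi(t)\quad\text{on }[0,b),\qquad\text{with strict inequality for }t>0.
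\end{equation}
\end{Lem}

\begin{proof}
The cases $i=r$ and $t=0$ are clear. Suppose that \eqref{eq:est} holds for $i+1$, let $t>0$, and put $\sigma=e^{-(k_i-\alpha)t}\in(0,1)$. Variation of constants and $\varphi(s)\le e^{\alpha(t-s)}\varphi(t)$ give
\begin{align*}
 \|e_i(t)\|&<e^{-k_it}\|e_i(0)\|+c_{i+1}\int_0^te^{-k_i(t-s)}\varphi(s)\,{\rm d}s\\
 &\le\Big(\sigma\,\frac{\|e_i(0)\|}{\varphi(0)}+(1-\sigma)\,\frac{c_{i+1}}{k_i-\alpha}\Big)\varphi(t)\le c_i\varphi(t).\qedhere
\end{align*}
\end{proof}

For $\varphi=\psi$ and $i<r$ the recursion unfolds to
\begin{equation}\label{eq:ci}
 c_i=\max\Bigg\{\prod_{l=i}^{r-1}\frac1{k_l-\alpha},\ \max_{i\le j\le r-1}\Bigg(\prod_{l=i}^{j-1}\frac1{k_l-\alpha}\Bigg)\frac{\|e_j(0)\|}{\psi^0}\Bigg\}.
\end{equation}
In \citet[eq.~(5)]{Berg25} the second product runs from $r-j+i$ to $r-1$. The two constants agree when all $k_l$ are equal, which is the choice recommended there.

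\section{Funnel control -- main result}\label{Sec:Main}

Write $x=(y,\dot y,\ldots,y^{(r-1)})$. A \emph{solution} on $[-h,\omega)$, $0<\omega\le\infty$, consists of $y\in C^{r-1}$ and a continuous $\psi$ with the given initial data such that, on $[0,\omega)$, the pair $(x,\psi)$ is locally absolutely continuous, stays in the domain $\|e_r\|<\psi$ of the controller, and satisfies \eqref{eq:Sys}--\eqref{eq:ICFC}. The past of $\psi$ is irrelevant, and we set $\psi=\psi^0$ on $[-h,0]$. A solution is \emph{maximal} if it cannot be continued to the right.

The following fading memory condition is used only in case (c) of the theorem.
\begin{enumerate}
\item[\textbf{(P4$'$)}] (P4) holds with $e^{-\alpha(t-s)}\|\zeta_i(s)\|$ in place of $\|\zeta_i(s)\|$.
\end{enumerate}
It holds, for instance, if the suprema in (P4) can be restricted to $[t-h,t]$.

\begin{Thm}\label{Thm:FunCon}
Let $(d,f,T)\in\cN^{m,r}$, $y^0\in C^{r-1}([-h,0],\R^m)$ and $y_{\rm ref}\in W^{r,\infty}(\R_{\ge0},\R^m)$. Assume {\rm(P5)}, \eqref{eq:param} and $\|e_r(0)\|<\psi^0$. Then \eqref{eq:Sys}--\eqref{eq:ICFC} has a solution, and each solution extends to a maximal one. For each maximal solution on $[-h,\omega)$ the following holds.
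\begin{enumerate}
\item[\rm(i)] $\omega=\infty$.
\item[\rm(ii)] The errors satisfy \eqref{eq:est} on $\R_{\ge0}$ with $\varphi=\psi$. Moreover, \eqref{eq:eps} holds and $k$ is bounded on $[0,b)$ in each of these cases:
\begin{enumerate}
\item[\rm(a)] $b<\infty$;
\item[\rm(b)] $b=\infty$ and $e_r$ is bounded;
\item[\rm(c)] $b=\infty$ and {\rm(P4$'$)} holds.
\end{enumerate}
In cases {\rm(a)} and {\rm(b)}, $v$ is bounded on $[0,b)$ as well.
\item[\rm(iii)] If $v=\sat(v)$ on $[t_0,t_1)$, where $0\le t_0<t_1\le\infty$, then on this interval
\[
 \psi(t)=\tfrac\beta\alpha+\big(\psi(t_0)-\tfrac\beta\alpha\big)e^{-\alpha(t-t_0)}.
\]
\end{enumerate}
\end{Thm}

\begin{proof}
\emph{Step 1: Local existence.} This step is standard, and \citet{Berg25} quotes it as a variant of \citet[Thm.~B.1]{IlchRyan09}. We include the argument for completeness.

With $z=(x,\psi)$, the closed loop reads $\dot z=F(t,z,T(x)(t))$ on the relatively open set $\cD=\{(t,z): t\ge0,\ \|e_r\|<\psi\}$, where $e_r$ is a continuous function of $(t,x)$ by \eqref{eq:S}. The map $F$ is measurable in $t$, continuous in its other arguments, and bounded on compact subsets of $\cD\times\R^q$.

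Let $z$ be the initial datum ($t_0=0$) or a solution on a closed interval $[-h,t_0]$, with $(t_0,z(t_0))\in\cD$. Let $\cK$ be the closed convex set of continuous extensions of $z$ to $[-h,t_0+\tau]$ with $\|z(t)-z(t_0)\|\le\delta$ for $t\ge t_0$. For small $\delta,\tau$, their graphs over $[t_0,t_0+\tau]$ lie in one compact subset of $\cD$, and (P2) applies to them. By (P3), the right-hand side is bounded on $\cK$ by a constant $B$. By (P1), $B$ remains valid when $\tau$ is decreased, so we may assume $B\tau\le\delta$. The Picard map
\[
 z\mapsto z(t_0)+\int_{t_0}^{\,\cdot}F\big(s,z(s),T(x)(s)\big)\,{\rm d}s,
\]
which leaves the values on $[-h,t_0]$ unchanged, then sends $\cK$ into itself. It is continuous by (P2) and dominated convergence, and its image is relatively compact by the Arzel\`a--Ascoli theorem. Schauder's theorem gives a fixed point, which continues $z$ beyond $t_0$. In particular a solution exists, and Zorn's lemma provides maximal extensions. Fix a maximal solution.

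\emph{Step 2: Bounds on the plant.} Let $X(t)=1+\max_{[-h,t]}\|x\|$. Since $d$ and $u=\sat(v)$ are bounded, (P4) gives a constant $A$ with
\begin{equation}\label{eq:plant}
 \|\dot x(t)\|\le AX(t)\qquad\text{on }[0,\omega).
\end{equation}
Thus $X(t)\le X(0)+A\int_0^tX$, and Gronwall's inequality yields $X(t)\le X(0)e^{At}$.

Suppose now that $x$ is bounded on $[0,b)$, where $b\le\omega$. We have just shown that this is so whenever $b$ is finite. By \eqref{eq:plant} and \eqref{eq:S}, the functions $\dot x$, $e_r$ and $\dot e_r$ are bounded on $[0,b)$. As $\psi>\lambda$, Lemma~\ref{lem:key} applies. Hence \eqref{eq:eps} holds, and $k$, $\dot\psi/\psi$ and $v=N(k)e_r$ are bounded on $[0,b)$.

\emph{Step 3: Assertion {\rm(i)}.} If $\omega<\infty$, take $b=\omega$ in Step~2. Then $x$ and $\log\psi$ are Lipschitz on $[0,\omega)$, so they extend to $\omega$, and $\|e_r(\omega)\|\le\eps\psi(\omega)<\psi(\omega)$. Step~1 continues the solution beyond $\omega$, contradicting maximality.

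\emph{Step 4: Assertions {\rm(ii)} and {\rm(iii)}.} The estimate \eqref{eq:est} is Lemma~\ref{lem:filter}, and case (a) is Step~2. In case (b), Lemma~\ref{lem:filter} with constant $\varphi$ and \eqref{eq:S} show that $x$ is bounded, so Step~2 applies with $b=\infty$.

In case (c), \eqref{eq:est}, \eqref{eq:S} and $\psi>\lambda$ give $\|x\|\le C\psi$ on $\R_{\ge0}$ for some $C$. By \eqref{eq:psi}, $e^{-\alpha(t-s)}\|x(s)\|\le C\psi(t)$ for $0\le s\le t$. After enlarging $C$, the same holds for $s\in[-h,0]$. So (P4$'$) bounds $\|\dot x\|/\psi$, hence $\|\dot e_r\|/\psi$, and Lemma~\ref{lem:key} applies.

Finally, (iii) is the solution formula for $\dot\psi=-\alpha\psi+\beta$.
\end{proof}

The next result is not part of the feasibility proof. It shows that the hypothesis in (b) is necessary for the conclusion printed in \citet{Berg25}.

\begin{Prop}\label{prop:conv}
For each maximal solution in Theorem~\ref{Thm:FunCon}, $v$ is bounded on $\R_{\ge0}$ if and only if $e_r$ is.
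\end{Prop}

\begin{proof}
One direction is case (b). Conversely, let $v$ be bounded, so that $\kappa(v)\le\bar\kappa$ for some $\bar\kappa$. Choose $R>\max\{\|e_r(0)\|,\,2\bar\kappa/\alpha,\,2\lambda\}$. If $N(1)\ne0$, require also $R\,|N(1)|>\sup\|v\|$. Then
\begin{equation}\label{eq:dec}
 \|e_r\|\ge R\quad\Longrightarrow\quad\dot\psi\le-\tfrac\alpha2\psi+\beta<0.
\end{equation}
Let $P>\max\{R,\psi^0\}$. At times when $\|e_r\|\le R$ and $\psi\ge P$ we have $1\le k\le(1-R^2/P^2)^{-1}$. By taking $P$ large, we can therefore make $\|v-N(1)e_r\|$ as small as we please, uniformly over these times.

If $N(1)=0$, choose $P$ so that $\|v\|\le\theta$, and hence $\kappa(v)=0$, at these times. Together with \eqref{eq:dec} this gives $\dot\psi<0$ whenever $\psi\ge P$. Thus $\|e_r\|<\psi\le P$.

If $N(1)\ne0$, then for large $P$ the conditions $\|e_r\|=R$ and $\psi\ge P$ cannot hold together, because $R\,|N(1)|>\sup\|v\|$. So each excursion of $\|e_r\|$ above $R$ starts with $\psi<P$, and $\psi$ decreases during it by \eqref{eq:dec}. Again $\|e_r\|<P$.
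\end{proof}

\begin{Rem}
The proofs of (i), of case (a) and of (iii) do not use $k_i>\alpha$. They need bounds on the $M_i$ and on $y_{\rm ref},\ldots,y_{\rm ref}^{(r)}$ only on bounded time intervals. These statements therefore remain true for arbitrary real $k_i$, for merely continuous $M_i$, and for $y_{\rm ref}\in W^{r,\infty}_{\rm loc}$.
\end{Rem}

\section{Counterexamples}\label{Sec:Ex}

Each example satisfies all hypotheses of \citet[Thm.~3.1]{Berg25}. We take $m=1$, $h=0$ and $y_{\rm ref}=0$. The saturation is any function satisfying (P5).

\begin{Ex}[Unbounded $v$]
Let $\dot y=y+u$ with $M<y(0)<\psi^0$. Then $y(t)\ge M+(y(0)-M)e^t$, so $v$ is unbounded by Proposition~\ref{prop:conv}. Here $k$ is bounded, by case (c).
\end{Ex}

\begin{Ex}[No uniform $\eps$, unbounded $k$]
Take any parameters \eqref{eq:param} and the plant
\[
 \dot y(t)=d(t)\,T(y)(t),\qquad T(y)(t)=1+\max_{[0,t]}|y|,\qquad y(0)=0.
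\]
For bounded $d$ it lies in $\cN^{1,1}$, with $M_1=M_2=|w|$ in (P4). Plants that do not depend on $u$ are expressly admitted in \citet{Berg25}. Let
\[
 y_*(t)=\sum_{n\ge1}n\,\max\{0,\ 1-|t-n^2-1|\},
\]
a train of triangular pulses of height $n$ on the disjoint intervals $[n^2,n^2+2]$. On the $n$th pulse $|\dot y_*|=n\le T(y_*)$, so $d:=\dot y_*/T(y_*)$ satisfies $|d|\le1$. With this $d$ the plant has the solution $y_*$. It has no other, by Gronwall's inequality, since $T$ is $1$-Lipschitz in the supremum norm on each $[0,t]$.

Suppose that $k$ is bounded. Then $\dot\psi\le C\psi$ for some $C>0$, by \eqref{eq:log}. Between pulses $v=0$, so (iii) gives
\[
 \psi\big((n+1)^2\big)\le\lambda+e^{-\alpha(2n-1)}\psi(n^2+2)\le\lambda+e^{2C-\alpha(2n-1)}\psi(n^2).
\]
The coefficient of $\psi(n^2)$ tends to $0$, so the sequence $\psi(n^2)$ is bounded. This contradicts
\[
 n=y_*(n^2+1)<\psi(n^2+1)\le e^C\psi(n^2).
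\]
Hence $k$ is unbounded, and \eqref{eq:eps} fails for $b=\infty$.

The gap in \citet{Berg25} is in Step~4. There $\sup_{s\le t}\|y^{(i)}(s)\|$ is bounded by a constant multiple of $\psi(t)$, although $\psi$ may have been much larger in the past. Our proof of case (c) follows Steps~3 and~4 of that paper, with (P4$'$) closing the gap.
\end{Ex}

\begin{Ex}[The printed bound on $e_i$]
Take any plant in $\cN^{1,3}$. Let $\alpha=\beta=1$, $\psi^0=2$, $k_1=2$, $k_2=3$, and choose initial values with $(e_1,e_2,e_3)(0)=(2,4,0)$. For $i=1$, the constant in \citet[eq.~(5)]{Berg25} is $\max\{\frac12,1,1\}=1$. However, $e_1(0)=\psi(0)$ and $\dot e_1(0)=0>-1=\dot\psi(0)$. So the strict inequality printed there fails at $t=0$, and $e_1(t)>\psi(t)$ for small $t>0$. Formula \eqref{eq:ci} gives $c_1=2$.
\end{Ex}

\end{document}
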